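# Noisy Deviations with Perfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the learning process of Dubey and Haimanko, each player of a finite game with perfect information expects his rivals to repeat the moves he last saw them make, and any Nash outcome can be the limit. We replace best responses by logit responses in every subgame, and solve the resulting process exactly. For any number of players and any positive level of noise, the long-run distribution of plays is given by one backward pass through the tree. For generic payoffs, as the noise vanishes, it concentrates on a single Nash outcome, which need not be subgame perfect. When equally noisy players bargain under unanimity, with a finite horizon and a finite set of divisions that includes the equal and the extreme ones, this outcome is immediate equal division. In games without chance moves, one learner imposes linear relations on the long-run frequencies of plays against arbitrary rivals. If such a game has two players, both learners, the frequencies converge in time polynomial in the size of the tree, at a fixed level of noise.

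*Key Words:* perfect information, conjectures, logit response, stochastic stability, threats, bargaining.

*JEL Classification:* C 72, C 73, C 78.

## 1 Introduction

Let a finite game with perfect information be played again and again. Suppose that each player sees only plays, and conjectures that at every position of a rival the move he last saw there will be made again. Dubey and Haimanko (2000, 2004) showed that, for generic payoffs, best responses to such conjectures lead to a Nash equilibrium (NE) outcome. They also noted that every NE outcome is a possible limit. Now let the players make occasional mistakes, costly ones less often than cheap ones. Which outcomes survive?

We answer this for logit responses, made at all positions, including those a player does not expect to reach. The conjectures then form a Markov chain, in general with exponentially many states. In Theorem 1 we compute the long-run distribution of plays in closed form. It comes from a recursion that carries one number per player up the tree. A player's numbers are added at his own positions, multiplied at positions of chance, and averaged *harmonically* at positions of his rivals. The formula is exact at every level of noise and allows ties. It is unaffected if players miss observations at random, each at his own rate.

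As the noise vanishes, the recursion turns into a variant of backward induction, in which a rival's inferior move matters to a player when it hurts him more than it costs the rival. For generic payoffs this selects one NE outcome (Theorem 2). With two players, the selected outcome maximizes the sum of the payoffs less the total variation, along the outcome, of the value of the zero-sum game played for their difference (Lemma 2). In the ultimatum game with equally noisy players, the proposer offers one half if he can. More generally, immediate equal division is selected in finite bargaining games under unanimity, whatever the order of proposers and the discount factors, provided the equal and the extreme divisions are available (Theorem 3).

When there are no chance moves, each player brings about his own part of the formula unilaterally. He imposes linear relations on the long-run frequencies of plays however his rivals behave, and they gain nothing in the long run by timing their moves (Theorem 4). With two players, the two sets of relations have an orthogonality property. This bounds the time of convergence by a polynomial in the size of the tree, for a fixed level of noise (Theorem 5).

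Let us compare these results with earlier ones. The classical closed form for logit learning is that of Blume (1993), and it requires a potential. For general games, Alós-Ferrer and Netzer (2010) characterize the limit by a minimization over trees whose vertices are strategy profiles. Our games need not have a potential. Whether evolution or learning leads to backward induction has been studied, for other processes, by Nöldeke and Samuelson (1993), Hart (2002), Jehiel and Samet (2005), and Fudenberg and He (2026). The agent quantal response equilibrium of McKelvey and Palfrey (1998) is also computed backward, but it assumes correct beliefs, and tends to backward induction when there are no ties. On bargaining, Gale, Binmore and Samuelson (1995) showed that noise can sustain imperfect equilibria of the ultimatum game. Young (1993) and Hwang, Lim, Neary and Newton (2018) derived bargaining solutions, in the latter case the egalitarian one, from noisy play of simultaneous-move games.

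Two earlier ideas are closest to our method. The first is the "hot stove effect" of Denrell and March (2001): a bad impression outlasts a good one, because it discourages the trials that would correct it. Denrell (2007) computed this effect for one decision maker who chooses by logit among fixed alternatives, and our Lemma 3 is in substance that calculation. What we add is that it can be nested when the alternatives are subgames inhabited by learners, and that it then closes on one number per player. The second idea is to measure a profile by the payoffs it passes over. Le Roux and Pauly (2020), following Kukushkin (2002), used it to bound noiseless improvement paths. A variant of their measure turns out to be the energy of our process (Remark 1).

## 2 Nash Outcomes and Wary Values

The game is played on a finite tree with root $\alpha^*$ and set of terminal nodes $T$. The players are $N=\{1,\dots,n\}$, and $0$ stands for chance. We write $P^i$ for the positions of $i\in N\cup\{0\}$ and $F(\alpha)$ for the immediate followers of $\alpha$. A move at $\alpha$ is an element of $F(\alpha)$, and a play is identified with its terminal node. Unless otherwise indicated, $\gamma$ ranges over $F(\alpha)$.

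At $\alpha\in P^0$ chance picks $\gamma$ with a known probability $\sigma(\gamma\mid\alpha)>0$. Let $p(\alpha)$ be the product of these probabilities on the path from $\alpha^*$ to $\alpha$. Player $i$ receives $u^i(z)$ at $z\in T$, and we put $U^i(z)=p(z)u^i(z)$.

Let $S^i$ be the set of pure strategies of $i$, and $S=S^1\times\dots\times S^n$. For $s\in S$, the *outcome* $\Pi_\alpha(s)$ of the subgame at $\alpha$ is the set of terminal nodes reached from $\alpha$ with positive probability under $s$. Put
$$U^i(\Pi)=\sum_{z\in\Pi}U^i(z),\qquad U^i_\alpha(s)=U^i(\Pi_\alpha(s)).$$
Thus $U^i_\alpha(s)$ is $p(\alpha)$ times the expected payoff in the subgame. The subscript is dropped when $\alpha=\alpha^*$. An *NE outcome* is the outcome of a pure NE. A property is *generic* if it holds on an open set of full measure in the space $\mathbb R^{N\times T}$ of payoffs.

Define the *wary values* $v^i(\alpha)$ backward. At terminal nodes and positions of chance, respectively,
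$$v^i(z)=U^i(z),\qquad v^i(\alpha)=\sum_\gamma v^i(\gamma).\tag{1}$$
At a position $\alpha$ of player $j$,
$$v^j(\alpha)=\max_\gamma v^j(\gamma),\qquad v^i(\alpha)=\min_\gamma\big[v^i(\gamma)+v^j(\alpha)-v^j(\gamma)\big]\quad(i\ne j).\tag{2}$$
In words, $i$ fears the worst of $j$'s moves, after adding to each what it would cost $j$. The second equation may be rewritten as
$$v^j(\alpha)-v^i(\alpha)=\max_\gamma\big[v^j(\gamma)-v^i(\gamma)\big].\tag{3}$$
Call $s\in S$ a *wary profile*, and its outcome a *wary outcome*, if $v^j(s(\alpha))=v^j(\alpha)$ for all $j\in N$ and $\alpha\in P^j$.

**Lemma 1** *Every wary outcome is an NE outcome. For generic payoffs there is exactly one wary profile.*

**Proof.** Let $\underline v^i(\alpha)$ be the maxmin value of $i$, obtained from $U^i$ by taking maxima on $P^i$, sums on $P^0$ and minima elsewhere. If $s$ is wary, then
$$\underline v^i(\alpha)\le v^i(\alpha)\le U^i_\alpha(s).\tag{4}$$
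This follows by induction from the terminal nodes. At a position of $j\neq i$ one uses that $v^j(\alpha)-v^j(\gamma)$ is nonnegative, and is zero for $\gamma=s(\alpha)$.

Now apply the usual punishment construction. Keep $s$ at the nodes it reaches with positive probability. Every other node lies in exactly one subgame that starts at some $\gamma\ne s(\alpha)$, where $\alpha$ is a reached position of some player $i$. In that subgame let the rivals of $i$ hold him to $\underline v^i(\gamma)$. By (4), departing to $\gamma$ gives $i$ at most $v^i(\gamma)\le v^i(\alpha)\le U^i_\alpha(s)$. Induction over the reached nodes shows that no player can gain by deviating. So the modified profile is an NE with outcome $\Pi(s)$.

Next take distinct moves $\gamma,\gamma'$ at a position of $j$, and add a constant $t$ to $u^j$ throughout the subgame at $\gamma$. By (1), (2) and induction, at each node $\beta$ of that subgame $v^j(\beta)$ rises by $p(\beta)t$, while the other players' values stay fixed. The value $v^j(\gamma')$ does not change. So the set of payoffs with $v^j(\gamma)=v^j(\gamma')$ meets each line in this direction once, and has measure zero. It is closed, since the values are continuous in the payoffs. Outside the finitely many such sets, the wary profile is unique. ∎

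With two players there is a more direct description. Let $D(\alpha)$ be the value of the zero-sum subgame at $\alpha$ in which player 1 maximizes, and player 2 minimizes, $U^1-U^2$. For $s\in S$ put
$$\Psi(s)=U^1(s)+U^2(s)-\sum_\alpha\big|D(s(\alpha))-D(\alpha)\big|,$$
where the sum is over the players' positions reached with positive probability under $s$.

**Lemma 2** *If $n=2$, then $v^1-v^2=D$ at every node, and the wary outcomes are exactly the outcomes of the maximizers of $\Psi$.*

**Proof.** By (1) and (3), $v^1-v^2$ satisfies the minimax recursion that defines $D$. Put $W=v^1+v^2$. If $\alpha\in P^1$, then $D(\gamma)\le D(\alpha)$, so
$$W(\gamma)-|D(\gamma)-D(\alpha)|=2v^1(\gamma)-D(\alpha).$$
The maximum of this over $\gamma$ is $2v^1(\alpha)-D(\alpha)=W(\alpha)$, and it is attained exactly at the moves that maximize $v^1$. The case $\alpha\in P^2$ is symmetric, and $W$ adds up at positions of chance. Hence $W$ is the value function of the one-person problem of maximizing $\Psi$, and the optimal moves of that problem are the wary ones. ∎

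The difference game is the threat game of Nash (1953) for transferable utility; see also Kalai and Kalai (2013). Here it appears without transfers or binding agreements. Note that the wary outcomes are the minimax outcomes if $u^1=-u^2$, and the efficient outcomes if $u^1=u^2$.

## 3 The Noisy Learning Process

A *conjecture* $c_i$ of player $i$ specifies a move at each position of every other player. The outcomes that he believes attainable in the subgame at $\alpha$ are the sets $\Pi_\alpha(c_i,t)$, for $t\in S^i$. Fix a *precision* $\lambda>0$, and let $Z^i_\alpha=Z^i_\alpha(c_i)$ be the sum of $e^{\lambda U^i(\Pi)}$ over the distinct attainable outcomes $\Pi$. Then
$$Z^i_\alpha=\begin{cases}e^{\lambda U^i(\alpha)}&\text{if }\alpha\in T,\\ \sum_\gamma Z^i_\gamma&\text{if }\alpha\in P^i,\\ \prod_\gamma Z^i_\gamma&\text{if }\alpha\in P^0,\\ Z^i_{c_i(\alpha)}&\text{otherwise.}\end{cases}\tag{5}$$
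Player $i$ makes a *logit response* if, independently at each $\alpha\in P^i$, he picks $\gamma$ with probability $Z^i_\gamma/Z^i_\alpha$. In every subgame he thereby aims at each attainable outcome $\Pi$ with probability proportional to $e^{\lambda U^i(\Pi)}$. Different precisions for different players can be accommodated by rescaling their payoffs.

The process starts from arbitrary conjectures. At iteration $l=1,2,\dots$ every player makes a logit response, chance moves, and a play $\pi(l)$ results. Player $i$ observes it with probability $\rho_i\in(0,1]$, independently of everything else. Let $O(l)$ be the set of observers. Each observer writes his rivals' moves along $\pi(l)$ into his conjecture, and leaves the rest of it alone. The other players change nothing. We call a player who responds and updates in this way a *logit learner*.

Suppose for a moment that no player is indifferent between two outcomes of a subgame. As $\lambda\to\infty$, the logit response then becomes the strategy that is a best response in every subgame. With all $\rho_i=1$, this limiting process is covered by Theorem 2 of Dubey and Haimanko (2000). Every NE outcome is a rest point of it, as one sees by taking the NE itself for the conjectures.

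The *state* $\omega_\alpha$ of the subgame at $\alpha$ is the restriction of all the conjectures to that subgame. It is frozen at iterations whose play avoids $\alpha$. When the play passes through $\alpha$, it makes one step of a Markov kernel $K_\alpha$. By (5), this kernel does not depend on the conjectures outside the subgame.

Fix $s\in S$, and list the plays of the subgame depth first, taking the move of $s$ last at each player's position. With positive probability these plays occur in succession and are observed by all. Afterwards every conjecture in the subgame agrees with $s$. This state is therefore accessible from every state, and it is also repeated with positive probability. Hence $K_\alpha$ has a single recurrent class, which is aperiodic. Denote its stationary distribution by $\nu_\alpha$.

The following lemma will let us pass from the followers of a node to the node itself.

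**Lemma 3** *Let $K_1,\dots,K_q$ be Markov kernels on finite sets, each with a single recurrent class, and with stationary distributions $\nu_1,\dots,\nu_q$. Let $w_k$ be a positive function on the $k$-th set, and put*
$$\eta_k=\frac1{E_{\nu_k}[1/w_k]},\qquad \eta=\sum_k\eta_k,\qquad w(\omega)=\sum_kw_k(\omega_k).$$
*Consider the chain on the product which picks $k$ with probability $w_k(\omega_k)/w(\omega)$, and then moves only the $k$-th coordinate, by $K_k$. It has a unique stationary distribution $\nu$. Under $\nu$, the probability that the state is $\omega$ and $k$ is picked equals*
$$\frac{\eta_k}{\eta}\,\nu_k(\omega_k)\prod_{r\ne k}\frac{\eta_r\,\nu_r(\omega_r)}{w_r(\omega_r)}.\tag{6}$$
*So does the probability that $k$ is picked and the next state is $\omega$. In particular, $k$ is picked with probability $\eta_k/\eta$; conditional on this, $\omega_k$ has distribution $\nu_k$; and $E_\nu[1/w]=1/\eta$.*

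**Proof.** Each $\tilde\nu_r=\eta_r\nu_r/w_r$ is a probability distribution. Define
$$\nu(\omega)=\frac{w(\omega)}{\eta}\prod_r\tilde\nu_r(\omega_r).$$
Multiplying by $w_k(\omega_k)/w(\omega)$ gives (6). Thus $\nu$ is the sum over $k$ of the measures (6). The $k$-th of them has mass $\eta_k/\eta$, and is preserved when $K_k$ acts on the $k$-th coordinate. So $\nu$ is a stationary probability distribution, and the other assertions about it are read off the formulas. It is unique because any tuple of recurrent states is accessible from every state. ∎

## 4 The Long-Run Distribution of Plays

Define positive numbers $h^i(\alpha)$ and probabilities $b(\gamma\mid\alpha)$ backward. At a terminal node $z$, and at a position $\alpha$ of chance,
$$h^i(z)=e^{\lambda U^i(z)};\qquad h^i(\alpha)=\prod_\gamma h^i(\gamma),\qquad b(\gamma\mid\alpha)=\sigma(\gamma\mid\alpha).\tag{7}$$
At a position $\alpha$ of player $j$,
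$$h^j(\alpha)=\sum_\gamma h^j(\gamma),\qquad b(\gamma\mid\alpha)=\frac{h^j(\gamma)}{h^j(\alpha)},\qquad \frac1{h^i(\alpha)}=\sum_\gamma\frac{b(\gamma\mid\alpha)}{h^i(\gamma)}\quad(i\ne j).\tag{8}$$
Let $f^\lambda(\alpha)$ be the product of the probabilities $b$ on the path to $\alpha$. Its restriction to $T$ is a distribution of plays. Let $f_L(z)$ be the fraction of the first $L$ iterations at which the play is $z$.

**Theorem 1** *Let all players be logit learners. For any initial conjectures and any $\rho_1,\dots,\rho_n\in(0,1]$, the distribution of $\pi(l)$ converges to $f^\lambda$, and $f_L\to f^\lambda$ with probability 1.*

**Proof.** We prove two statements by induction from the terminal nodes.

(i) $E_{\nu_\alpha}[1/Z^i_\alpha]=1/h^i(\alpha)$ for every $i\in N$.

(ii) If $\alpha\notin T$ and the subgame at $\alpha$ is played from a state drawn from $\nu_\alpha$, then $\gamma$ is picked with probability $b(\gamma\mid\alpha)$. Conditional on this, $\omega_\gamma$ has distribution $\nu_\gamma$.

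At terminal nodes (i) is trivial. Take $\alpha\notin T$ and assume (i) at its immediate followers. If we forget the conjectures at $\alpha$ itself, $K_\alpha$ acts on $(\omega_\gamma)_{\gamma\in F(\alpha)}$ as the chain of Lemma 3. The weights are $w_\gamma=\sigma(\gamma\mid\alpha)$ if $\alpha\in P^0$, and $w_\gamma=Z^j_\gamma$ if $\alpha$ belongs to player $j$. The corresponding marginal of $\nu_\alpha$ is therefore the distribution $\nu$ of that lemma.

Suppose $\alpha\in P^0$. The weights are constant, so $\nu$ is the product of the $\nu_\gamma$, and (ii) holds. The variables $Z^i_\gamma$ are independent under $\nu$, so (i) follows from (5) and (7).

Suppose $\alpha\in P^j$ with $j\in N$. By the induction hypothesis $\eta_\gamma=h^j(\gamma)$, and so $\eta=h^j(\alpha)$. Also $w=Z^j_\alpha$. Lemma 3 now gives (ii), and gives (i) for player $j$.

It remains to prove (i) for $i\ne j$. Write $g_\beta=1/Z^i_\beta$, let a prime indicate the value after one iteration, and let $O$ be the set of observers. Consider any subgame $\beta$ played from $\nu_\beta$. By stationarity $Eg'_\beta=Eg_\beta$. On the event $i\notin O$, which is independent of the current state, we have $g'_\beta=g_\beta$. Subtracting,
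$$E_{\nu_\beta}\big[g'_\beta\,\mathbf 1_{\{i\in O\}}\big]=\rho_i\,E_{\nu_\beta}[g_\beta].\tag{9}$$
Now play the subgame at $\alpha$ from $\nu_\alpha$. If $j$ picks $\gamma$ and $i\in O$, then $i$'s new conjecture at $\alpha$ is $\gamma$, so $g'_\alpha=g'_\gamma$. By (ii), conditional on the move $\gamma$, the subgame at $\gamma$ is played from $\nu_\gamma$, with $O$ drawn as usual. Applying (9) at $\alpha$ and at each $\gamma$, we get
$$\rho_iE_{\nu_\alpha}[g_\alpha]=\sum_\gamma b(\gamma\mid\alpha)\,E_{\nu_\gamma}\big[g'_\gamma\mathbf 1_{\{i\in O\}}\big]=\rho_i\sum_\gamma\frac{b(\gamma\mid\alpha)}{h^i(\gamma)}=\frac{\rho_i}{h^i(\alpha)}.$$
This completes the induction.

Applying (ii) repeatedly from the root, we see that the play has distribution $f^\lambda$ when the state has distribution $\nu_{\alpha^*}$. The pairs (state, play) form a finite Markov chain which, like the chain of states, has a single aperiodic recurrent class. The convergence and ergodic theorems for such chains finish the proof. ∎

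**Theorem 2** *As $\lambda\to\infty$, $f^\lambda$ converges to a mixture of the distributions of plays of the wary profiles, in which each has positive weight. For generic payoffs the limit is the distribution of plays of the unique wary outcome, which is an NE outcome.*

**Proof.** Say that a function of $\lambda$ has *exponent* $v$ if it equals $(\kappa+o(1))e^{\lambda v}$ for some $\kappa>0$. Sums, products and reciprocals of such functions again have exponents, given respectively by maxima, sums and negatives. Under this correspondence (7) becomes (1), and (8) becomes (2). So, by induction, $h^i(\alpha)$ has exponent $v^i(\alpha)$.

At a position of player $j$, then, $b(\gamma\mid\alpha)$ has exponent $v^j(\gamma)-v^j(\alpha)\le0$. It converges, and its limit is positive exactly when $v^j(\gamma)=v^j(\alpha)$. Drawing moves independently with the limiting probabilities gives a mixture whose support is the set of wary profiles. The last assertion follows from Lemma 1. ∎

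The following example shows that the selected outcome can be far from subgame perfect.

**Example 1** Player 1 offers $x\in\{0.1,0.2,\dots,0.9\}$. Player 2 either accepts, with payoffs $(1-x,x)$, or rejects, with payoffs $(0,0)$. Backward induction gives the offer $0.1$. By (8), an offer $x$ is accepted with probability $e^{\lambda x}/(1+e^{\lambda x})$, and is made with long-run frequency proportional to
$$h^1(x)=\frac{1+e^{\lambda x}}{1+e^{\lambda(2x-1)}}.$$
The exponent is $\min\{x,1-x\}$, so the frequency of the offer $1/2$ tends to 1 as $\lambda\to\infty$.

Yet *every* offer is accepted with probability tending to 1. The explanation is that, in terms of exponents, an offer $x<1/2$ is made about $e^{\lambda x}$ times before it is rejected. After the rejection, a proposer who is earning $1/2$ waits about $e^{\lambda/2}$ iterations before he tries it again.

**Remark 1 (The Distribution of Conjectures)** Let all $\rho_i=1$. Once every position has been visited, the conjectures are restrictions of one profile $c\in S$, which records the last move at each player's position. Suppose, more generally than before, that each move $\gamma$ of a player is picked with probability proportional to a positive weight $w_\gamma(c)$ which depends only on the record in the subgame at $\gamma$. Then the stationary distribution of the record is
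$$\mu(c)\ \propto\ \prod_{i\in N}\ \prod_{\alpha\in P^i}\ \prod_{\gamma\ne c(\alpha)}\frac1{w_\gamma(c)}.\tag{10}$$
Indeed, apply Lemma 3 to the records of the subgames that follow $\alpha$. At a player's position, (6) is a constant multiple of $\prod_r\nu_r\prod_{r\ne k}(1/w_r)$, with the same constant for all $k$. At a position of chance the records are independent. So (10) follows by induction.

Let $V^i_\gamma(c)$ be the maximum of $U^i_\gamma$ over $i$'s strategies when his rivals follow $c$. Since $1\le Z^i_\gamma e^{-\lambda V^i_\gamma}\le|S^i|$, for logit learners $\mu$ is within factors independent of $\lambda$ of the distribution proportional to $e^{-\lambda H}$, where
$$H(c)=\sum_{i\in N}\ \sum_{\alpha\in P^i}\ \sum_{\gamma\ne c(\alpha)}V^i_\gamma(c).$$
The records that survive as $\lambda\to\infty$ are thus those that minimize the total value of the moves *not* made.

Each such record is itself an NE. For if $c$ reaches $\alpha\in P^i$, changing $c(\alpha)$ to $\gamma$ changes $H$ by exactly $V^i_{c(\alpha)}(c)-V^i_\gamma(c)$. At a minimizer, therefore, every move at a reached position maximizes its owner's $V$. Induction over the reached nodes gives $V^i_{\alpha^*}(c)=U^i(c)$ for all $i$. ∎

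**Remark 2 (Other Logit Rules)** Still let all $\rho_i=1$. One might prefer the weights $e^{\lambda V^i_\gamma}$ to $Z^i_\gamma$. By (10), changing the weights by factors that stay bounded away from $0$ and $\infty$ changes the long-run probability of each play only by such factors. So the same plays survive as $\lambda\to\infty$. The inclusive sums $Z^i_\gamma$ serve to make the recursion exact. ∎

**Remark 3 (Observing Strategies)** Suppose instead that the players see each other's entire realized strategies at every iteration, and that backward induction meets no ties. If a player's conjectures below $\alpha$ agree with backward induction, he makes the backward induction move at $\alpha$ with probability tending to 1 as $\lambda\to\infty$. By induction on the height $k$ of $\alpha$, that move is made with probability tending to 1, uniformly over iterations $l\ge k$. So the departure from backward induction in Theorem 2 is due to observing only plays. ∎

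## 5 Equal Division in Bargaining

Let $n\ge2$ players divide a unit. The feasible divisions form a finite set $X\subset\{x\in\mathbb R^n_+:\sum_ix^i=1\}$. We assume that $X$ contains the equal division $x^*=(1/n,\dots,1/n)$, and the $n$ extreme divisions that give everything to one player.

There are at most $R$ rounds. At the start of a round a proposer is named, possibly by chance, and he picks $x\in X$. The others accept or reject, one after another. If all accept in round $r$, player $i$ gets $\delta_i^{r-1}x^i$, where $0<\delta_i<1$. The first rejection ends the round, and a rejection in round $R$ leaves everyone with 0. The rule for naming proposers, and the order of responses, may depend on the history in any way.

**Theorem 3** *In every wary outcome of this game, $x^*$ is proposed and accepted in the first round. Hence, for logit learners with common precision $\lambda$, the long-run frequency of immediate equal division tends to 1 as $\lambda\to\infty$.*

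**Proof.** Divide the vector of wary values at each node $\alpha$ by $p(\alpha)$. The resulting vectors still satisfy (2) and (3), and are averaged at positions of chance. Put $\delta=\max_i\delta_i$. We claim that, at any node where round $r$ begins, all coordinates of the vector are equal, and are at most $\delta^{r-1}/n$. This holds for $r=R+1$, that is, at the nodes of final disagreement. Assume it for $r+1$.

Consider a response of player $k$ in round $r$. Let $y$ be the vector after acceptance, and $(a,\dots,a)$ the vector after rejection, where $a\le\delta^r/n$. By (2) and (3), the vector $\hat y$ at $k$'s position is given, for all $i\in N$, by
$$\hat y^i=\max\{y^k,a\}-\max\{y^k-y^i,0\}=\min\{y^i,y^k\}+\max\{a-y^k,0\}.\tag{11}$$
This has three consequences:

(a) coordinate $k$ is a largest coordinate of $\hat y$;

(b) any largest coordinate of $y$ is a largest coordinate of $\hat y$;

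(c) $\min_i\hat y^i\le\max\{\min_iy^i,\,a\}$.

Let $y(x)$ be the vector just after the proposer $j$ picks $x$. It is obtained from $(\delta_i^{r-1}x^i)_{i\in N}$ by applying (11) once for each responder. By (a) and (b), every responder has a largest coordinate of $y(x)$. So $j$ has a smallest one, and by (c)
$$y^j(x)\le\max\Big\{\min_i\delta_i^{r-1}x^i,\ \frac{\delta^r}n\Big\}\le\frac{\delta^{r-1}}n.\tag{12}$$
If $x$ gives everything to $j$, then by (b) he has a largest coordinate of $y(x)$ as well. Hence $\max_x[y^j(x)-y^i(x)]=0$ for every $i$. By (3), all coordinates at $j$'s position are equal, and by (12) they are at most $\delta^{r-1}/n$. Averaging over chance preserves both properties, which proves the claim.

Now take $r=1$. If $x\ne x^*$, then (12) gives $y^j(x)<1/n$. If $x=x^*$, then each responder has $a\le\delta/n<1/n$. So (11) leaves the vector $x^*$ unchanged, and acceptance is his only wary move. Thus $y^j(x^*)=1/n$, and $x^*$ is the only wary proposal. Theorems 1 and 2 give the last assertion. ∎

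**Remark 4 (Unequal Precisions)** If player $i$ has precision $\theta_i\lambda$, apply the same proof to the payoffs $\theta_i\delta_i^{r-1}x^i$, with $1/\sum_i\theta_i^{-1}$ in place of $1/n$. The selected division has $x^i$ proportional to $1/\theta_i$, provided this division is in $X$. Thus the noisier player gets more, while patience and the right to propose still count for nothing. ∎

## 6 Arbitrary Rivals and the Speed of Convergence

In this section *there are no chance moves, and payoffs lie in $[0,1]$*. Let $m=|T|$, and let $d$ be the largest number of moves in a play.

Suppose first that only player $i$ is known to be a logit learner. His rivals are *arbitrary*: they may choose their strategies jointly, and as a function of the whole past, including his conjectures. We require only that, given the past, their choice be independent of his current random moves and of whether he will observe the current play. For $t\in S^i$, let $T(t)$ be the set of plays consistent with $t$. For a distribution $g$ on $T$, let $g(\alpha)$ be the probability of passing through $\alpha$.

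**Theorem 4** *Suppose there are no chance moves, and let $i$ be a logit learner with arbitrary rivals. With probability 1, every limit point $g$ of $(f_L)$ has the following properties.*

(i) *The sum $\sum_{z\in T(t)}g(z)e^{-\lambda u^i(z)}$ is the same for all $t\in S^i$.*

(ii) *The rivals could obtain $g$ as the almost sure limit of $(f_L)$ by using fixed behavior strategies, independently at every iteration. Any strategies that pick $\gamma$ with probability $g(\gamma)/g(\alpha)$ wherever $g(\alpha)>0$ will do.*

Part (i) recalls the strategies of Press and Dyson (2012), by which one player imposes a linear relation on long-run payoffs. Here the relations are imposed by a learner who has no such intention.

**Theorem 5** *Suppose there are two players, both logit learners, no chance moves, and payoffs in $[0,1]$. Put $\rho=\min\{\rho_1,\rho_2\}$. For all initial conjectures and all $L\geq1$,*
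$$E\sum_{z\in T}\big|f_L(z)-f^\lambda(z)\big|\le\frac{4m(d+1)\,e^{3\lambda/2}}{\sqrt{\rho L}}.$$

Both theorems rest on one lemma. Call a real function $\varphi$ on the nodes an *$i$-flow* if $\varphi(\gamma)=\varphi(\alpha)$ for every move $\gamma$ at every $\alpha\in P^i$, and $\varphi(\alpha)=\sum_\gamma\varphi(\gamma)$ at the positions of the other players. The $i$-flows form a linear space. The nonnegative ones with $\varphi(\alpha^*)=1$ are the realization plans of $i$'s rivals, in the sense of von Stengel (1996).

**Lemma 4** *Let $i$ be a logit learner with arbitrary rivals. There are random $i$-flows $\varphi_L$ such that, for each $z\in T$, the error*
$$\varepsilon_L(z)=f_L(z)e^{-\lambda u^i(z)}-\varphi_L(z)$$
*tends to 0 with probability 1, and satisfies $E[\varepsilon_L(z)^2]\le(d+1)^2/(\rho_iL)$ whenever $\rho_iL\ge1$.*

**Proof.** Write $Z_\alpha(l)$ for the value of $Z^i_\alpha$ at the start of iteration $l$. It is at least 1, since payoffs are nonnegative. Let $I_\alpha(l)$ be the indicator of the event that $\pi(l)$ passes through $\alpha$ and $i\in O(l)$. Put
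$$A(\alpha)=\frac1{\rho_iL}\sum_{l=1}^L\frac{I_\alpha(l)}{Z_\alpha(l)}.$$
We show that $A$ is nearly a flow with the desired terminal values.

Let $\alpha\in P^i$. Given the past and $I_\alpha(l)=1$, the move $\gamma$ has probability $Z_\gamma(l)/Z_\alpha(l)$. So the variables
$$\frac1{\rho_i}\Big(\frac{I_\gamma(l)}{Z_\gamma(l)}-\frac{I_\alpha(l)}{Z_\alpha(l)}\Big)$$
are martingale differences, and their average is $A(\gamma)-A(\alpha)$. For $z\in T$, the difference $A(z)-f_L(z)e^{-\lambda u^i(z)}$ is likewise the average of the martingale differences
$$\big(\rho_i^{-1}\mathbf 1_{\{i\in O(l)\}}-1\big)\,\mathbf 1_{\{\pi(l)=z\}}\,e^{-\lambda u^i(z)}.$$
In both cases the terms are bounded and have second moments at most $1/\rho_i$. Hence each of these averages tends to 0 with probability 1, and has root mean square at most $(\rho_iL)^{-1/2}$.

Now let $\alpha$ be a rival's position, and put
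$$G(l)=\sum_\gamma\frac1{Z_\gamma(l)}-\frac1{Z_\alpha(l)}.$$
By (5), this is the sum of $1/Z_\gamma(l)$ over the moves that $i$ does *not* conjecture at $\alpha$. So $0\le G(l)\le|F(\alpha)|$. If $I_\alpha(l)=0$, then $G$ does not change. If $I_\gamma(l)=1$ for some $\gamma\in F(\alpha)$, then $\gamma$ becomes the conjectured move, and the conjectures after the other moves are untouched. In that case $G(l+1)-G(l)=1/Z_\alpha(l)-1/Z_\gamma(l)$. Summing over $l$,
$$\Big|A(\alpha)-\sum_\gamma A(\gamma)\Big|=\frac{|G(L+1)-G(1)|}{\rho_iL}\le\frac{|F(\alpha)|}{\rho_iL}.\tag{13}$$

Define $\varphi_L$ from the root down, starting with $\varphi_L(\alpha^*)=A(\alpha^*)$. At $\alpha\in P^i$ put $\varphi_L(\gamma)=\varphi_L(\alpha)$. At a rival's position put
$$\varphi_L(\gamma)=A(\gamma)+\frac1{|F(\alpha)|}\Big(\varphi_L(\alpha)-\sum_{\beta\in F(\alpha)}A(\beta)\Big).$$
This is an $i$-flow. Along a move of $i$, the discrepancy $|\varphi_L-A|$ grows by at most $|A(\gamma)-A(\alpha)|$. Along a rival's move it grows by at most $1/(\rho_iL)$, by (13). So $|\varepsilon_L(z)|$ is bounded by a sum of at most $d+1$ terms, one for each move and one for the terminal node. Each tends to 0 with probability 1, and each has root mean square at most $(\rho_iL)^{-1/2}$ when $\rho_iL\ge1$. ∎

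**Proof of Theorem 4.** The restrictions of $i$-flows to $T$ form a closed set. So, by Lemma 4, with probability 1 every limit point $g$ has an $i$-flow $\varphi$ with $\varphi(z)=g(z)e^{-\lambda u^i(z)}$ on $T$. Induction from the terminal nodes gives $\sum_{z\in T(t)}\varphi(z)=\varphi(\alpha^*)$ for every $t\in S^i$. This proves (i).

Another such induction shows that $\varphi\geq0$, and that $\varphi(\alpha)>0$ exactly when $g(\alpha)>0$. Let $Q$ be the set of these nodes. Let $b'$ be behavior strategies of the rivals with
$$g(\gamma)=b'(\gamma\mid\alpha)\,g(\alpha)\tag{14}$$
at all their positions. We claim that $b'$ determines $g$.

First, $b'$ determines $Q$ from the root down. At a position of $i$ in $Q$ all immediate followers lie in $Q$, and at a rival's position in $Q$ exactly those in the support of $b'$ do. Next put $h=g/\varphi$ on $Q$. Then $h(z)=e^{\lambda u^i(z)}$ at terminal nodes, $h(\alpha)=\sum_\gamma h(\gamma)$ at positions of $i$, and
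$$\frac1{h(\alpha)}=\sum_{\gamma\in F(\alpha)\cap Q}\frac{b'(\gamma\mid\alpha)}{h(\gamma)}$$
at positions of the rivals. So $b'$ determines $h$. Finally, $g(\gamma)/g(\alpha)=h(\gamma)/h(\alpha)$ at the positions of $i$ in $Q$. Together with (14), this proves the claim.

If the rivals use $b'$ independently at every iteration, then with probability 1 every limit point satisfies (14), by the strong law for bounded martingale differences. By Lemma 4 it also has an associated $i$-flow. By the claim it equals $g$, which proves (ii). ∎

**Proof of Theorem 5.** We may assume $\rho L\ge1$, since otherwise the bound exceeds 2. If $\varphi$ is a 1-flow and $\psi$ is a 2-flow, then $\varphi(\alpha)\psi(\alpha)=\sum_\gamma\varphi(\gamma)\psi(\gamma)$ at every position. Therefore
$$\sum_{z\in T}\varphi(z)\psi(z)=\varphi(\alpha^*)\psi(\alpha^*).\tag{15}$$

By (8), $\psi^i=f^\lambda/h^i$ is an $i$-flow. It is positive, and equals $f^\lambda e^{-\lambda u^i}$ on $T$. Let $\varphi^i$ and $\varepsilon^i$ be the flow and the errors that Lemma 4 gives for player $i$. Put
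$$\tau=\varphi^1(\alpha^*)/\psi^1(\alpha^*),\qquad \Delta=f_L-\tau f^\lambda\in\mathbb R^T.$$
The $i$-flow $\varphi^i-\tau\psi^i$ has terminal values $\Delta e^{-\lambda u^i}-\varepsilon^i$, and for $i=1$ it vanishes at the root. By (15),
$$\sum_{z\in T}\big(\Delta e^{-\lambda u^1}-\varepsilon^1\big)(z)\,\big(\Delta e^{-\lambda u^2}-\varepsilon^2\big)(z)=0.$$
Introduce the following vectors of $\mathbb R^T$, where products are taken coordinatewise:
$$Y=\Delta\,e^{-\lambda(u^1+u^2)/2},\qquad Y_1=\varepsilon^1e^{\lambda(u^1-u^2)/2},\qquad Y_2=\varepsilon^2e^{\lambda(u^2-u^1)/2}.$$
The preceding equality says that $Y-Y_1$ is orthogonal to $Y-Y_2$. Equivalently, in the Euclidean norm, $\|2Y-Y_1-Y_2\|=\|Y_1-Y_2\|$. Hence $\|Y\|\le\|Y_1\|+\|Y_2\|$. As payoffs lie in $[0,1]$,
$$\sum_z|\Delta(z)|\le\sqrt m\,e^{\lambda}\|Y\|\le\sqrt m\,e^{3\lambda/2}\big(\|\varepsilon^1\|+\|\varepsilon^2\|\big).$$
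Now $f_L-f^\lambda=\Delta+(\tau-1)f^\lambda$ and $1-\tau=\sum_z\Delta(z)$. So
$$\sum_z|f_L(z)-f^\lambda(z)|\le2\sum_z|\Delta(z)|.$$
By Lemma 4, $E\|\varepsilon^i\|\le\sqrt m\,(d+1)/\sqrt{\rho L}$ for each $i$. Taking expectations gives the bound. ∎

**Remark 5 (Limits of the Analysis)** The identity (15) is special to two players. We have not proved a polynomial bound for three or more players, or with chance moves, although Theorems 1 and 2 cover these cases. The bound of Theorem 5 also grows exponentially in $\lambda$, and in Theorem 2 the number of iterations goes to infinity before the noise vanishes. Finally, all the results concern players who keep only the last observation at each position. We make no claim about longer memories. ∎

## References

1. Alós-Ferrer, C., and N. Netzer (2010) "The Logit-Response Dynamics," *Games and Economic Behavior* **68**, pp. 413–427.
2. Blume, L. (1993) "The Statistical Mechanics of Strategic Interaction," *Games and Economic Behavior* **5**, pp. 387–424.
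3. Denrell, J. (2007) "Adaptive Learning and Risk Taking," *Psychological Review* **114**, pp. 177–187.
4. Denrell, J., and J. March (2001) "Adaptation as Information Restriction: The Hot Stove Effect," *Organization Science* **12**, pp. 523–538.
5. Dubey, P., and O. Haimanko (2000) "Unilateral Deviations with Perfect Information," Cowles Foundation Discussion Paper 1280, Yale University.
6. Dubey, P., and O. Haimanko (2004) "Learning with Perfect Information," *Games and Economic Behavior* **46**, pp. 304–324.
7. Fudenberg, D., and K. He (2026) "Off-Path Experimentation and Equilibrium Selection," arXiv:2612.39646.
8. Gale, J., K. Binmore, and L. Samuelson (1995) "Learning to Be Imperfect: The Ultimatum Game," *Games and Economic Behavior* **8**, pp. 56–90.
9. Hart, S. (2002) "Evolutionary Dynamics and Backward Induction," *Games and Economic Behavior* **41**, pp. 227–264.
10. Hwang, S.-H., W. Lim, P. Neary, and J. Newton (2018) "Conventional Contracts, Intentional Behavior and Logit Choice: Equality without Symmetry," *Games and Economic Behavior* **110**, pp. 273–294.
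11. Jehiel, P., and D. Samet (2005) "Learning to Play Games in Extensive Form by Valuation," *Journal of Economic Theory* **124**, pp. 129–148.
12. Kalai, A., and E. Kalai (2013) "Cooperation in Strategic Games Revisited," *Quarterly Journal of Economics* **128**, pp. 917–966.
13. Kukushkin, N. (2002) "Perfect Information and Potential Games," *Games and Economic Behavior* **38**, pp. 306–317.
14. Le Roux, S., and A. Pauly (2020) "A Semi-Potential for Finite and Infinite Games in Extensive Form," *Dynamic Games and Applications* **10**, pp. 120–144; arXiv:1309.2798.
15. McKelvey, R., and T. Palfrey (1998) "Quantal Response Equilibria for Extensive Form Games," *Experimental Economics* **1**, pp. 9–41.
16. Nash, J. (1953) "Two-Person Cooperative Games," *Econometrica* **21**, pp. 128–140.
17. Nöldeke, G., and L. Samuelson (1993) "An Evolutionary Analysis of Backward and Forward Induction," *Games and Economic Behavior* **5**, pp. 425–454.
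18. Press, W., and F. Dyson (2012) "Iterated Prisoner's Dilemma Contains Strategies That Dominate Any Evolutionary Opponent," *Proceedings of the National Academy of Sciences* **109**, pp. 10409–10413.
19. von Stengel, B. (1996) "Efficient Computation of Behavior Strategies," *Games and Economic Behavior* **14**, pp. 220–246.
20. Young, H. P. (1993) "An Evolutionary Model of Bargaining," *Journal of Economic Theory* **59**, pp. 145–168.
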